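\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,natbib,enumitem,geometry,parskip}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\cF}{\mathcal F}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cR}{\mathcal R}
\newcommand{\cE}{\mathcal E}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\bR}{\mathbf R}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\Comp}{\mathsf C}
\newcommand{\Nloc}{N_{\mathrm{loc}}}
\newcommand{\Npar}{N_{\mathrm{Par}}}
\newcommand{\um}{\overline\omega_Q}
\newcommand{\lm}{\underline\omega_Q}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\supp}{supp}

\title{Localizing the Frontier:\\ The Sample Complexity of Every Convex Transfer Problem}
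\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Benchmark scores can replace part of the data needed to choose a model for a new task. Wegel et al.\ (2026) made this precise through weak monotonicity. They bounded the number of target samples by a Pareto covering number and left open how hard a fixed problem is. We answer this for every Pareto front and every bounded loss, up to logarithmic factors in the accuracy and the sample size. The answer is a \emph{localized} covering number: the largest ratio between the entropy of the models needed to serve a Kullback--Leibler ball of targets and the radius of that ball. The proof uses only that the admissible targets form a convex set. It therefore shows that Fano's method is nearly tight for minimizing a bounded loss over any convex family of distributions. With $N$ models, the overhead depends on $N$ only through $\log\log N$, whereas earlier general bounds lose a factor $\log N$. We give an estimator that attains the bound, and we prove that a loss in accuracy is unavoidable.
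\end{abstract}

\section{Introduction}

A practitioner who must pick a model for a new task usually has a small labeled sample and a large table of public benchmark scores. \citet{wegel} connect the two by \emph{weak monotonicity}: a model that is at least as good as another on all $K$ benchmarks is at least as good on the target. They quantify this property by a modulus $\um$. Empirical risk minimization (ERM) over a $t$-cover of the Pareto front then has excess risk at most of order
\[
\um(t)+\sqrt{\log(2\Npar(t))/n},
\]
where $\Npar(t)$ is the Pareto covering number. Its logarithm can be of order $K$.

Their matching lower bound constructs its own front and its own loss. They leave open the hardness of a given front, and they expect an answer to require localization. In practice the loss is given too. This leads to the question we study:
\begin{quote}\centering
\emph{For a given front, a given loss and a given degree of monotonicity,\\ how many target samples are necessary and sufficient?}
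\end{quote}
The front alone cannot decide this. Monotonicity also constrains the risks of dominated models, and these constraints can save a factor $K$ in samples (Example~\ref{ex}). In fact, they can encode any finite list of bounded moment conditions (Lemma~\ref{lem:embed}). The structure that always remains is that the admissible targets form a \emph{convex} set of distributions.

General characterizations of minimax risk come in two main kinds. \emph{Entropy}-based results match Fano's lower bound when the loss is comparable to an information distance, as in density estimation or Gaussian estimation in Euclidean norm \citep{lecam,birge,yangbarron,zhang,neykov}. Excess risk need not be comparable to any such distance, and the target distribution may be impossible to estimate even when a good model is easy to find. \emph{Convexity}-based results show that two-point lower bounds are tight for estimating one linear functional over a convex family \citep{donoholiu,juditsky}. Choosing among $N$ models involves $N$ functionals, and a union bound loses a factor $\log N$.

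The closest earlier result is due to \citet{chen}, who build on the decision-estimation coefficient (DEC) of \citet{foster21} and also allow interaction. For convex classes, under a regularity condition and up to logarithmic factors, they place the sample complexity between
\[
\max\{T_{\mathrm{DEC}},\ \log(N_{\mathrm{frac}})/C_{\mathrm{KL}}\}
\qquad\text{and}\qquad
T_{\mathrm{DEC}}\cdot\log N_{\mathrm{frac}}.
\]
Here $T_{\mathrm{DEC}}$ is the sample size given by the DEC, $N_{\mathrm{frac}}$ is a global fractional covering number, and $C_{\mathrm{KL}}$ is the Kullback--Leibler (KL) radius of the class. The two sides can differ by a factor $\log N_{\mathrm{frac}}$. In our setting this can be the entire dependence on $K$.

We close this gap for i.i.d.\ samples, up to logarithms. The main idea is to spend the data on \emph{shortening a list} of candidate models. A batch of roughly the size that Fano's inequality demands is enough to replace the list by one with half the entropy, at a small cost in risk. The new list may consist of entirely different models. Only about $\log\log N$ batches are needed.

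Our contributions are the following.
\begin{itemize}[leftmargin=*]
\item We introduce a localized covering number and a complexity $\Comp(\eps)$ derived from it (Section~\ref{sec:complexity}).
\item We prove that $\Comp$ is the sample complexity of every convex transfer problem, up to logarithmic factors in accuracy and sample size (Theorem~\ref{thm:main}). This covers exact and approximate monotonicity, mixture targets, and covariate or label shift from a known source.
\item We give one estimator that is nearly minimax on all these problems (Theorem~\ref{thm:anneal}).
\item We determine the unavoidable loss in accuracy. With polylogarithmic overhead in samples, it is of order $\log K/\log\log K$ (Theorem~\ref{thm:sharp}).
\item As an application, we show that for strongly convex benchmarks, about $\log K$ samples suffice to compete with the \emph{entire} class under weak monotonicity (Corollary~\ref{cor}).
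\end{itemize}

\section{Problem Setting and Convex Families of Targets}

We use the notation of \citet{wegel}. The learner knows a model class $\cF$, a loss $\ell:\cF\times\cZ\to[0,1]$ and benchmarks $\bR=(\cR_1,\dots,\cR_K):\cF\to[0,1]^K$. For a target distribution $Q$, write
\[
\cR_Q(f)=\EE_{z\sim Q}\,\ell(f,z),\qquad \cR_Q^\star=\min_{f\in\cF}\cR_Q(f),\qquad \cE_Q(f)=\cR_Q(f)-\cR_Q^\star .
\]
As in that work, $\bR(\cF)$ is compact and the minimum is attained. All risks are measurable on $\cF$. We take $\cZ$ to be countable. No bound depends on its size, and Remark~\ref{rem:dom} treats dominated families on general spaces. Logarithms are natural unless a base is shown.

The learner also knows a family $\cQ$ containing the target. It sees $n$ i.i.d.\ samples from $Q$ and returns a possibly random $\widehat f\in\cF$. The \emph{sample complexity} $n^\star(\eps)$ is the least $n$ for which some learner satisfies
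\[
\PP\big(\cE_Q(\widehat f)\le\eps\big)\ge 9/10\qquad\text{for all }Q\in\cQ .
\]
The minimax risk is $\mathfrak M_n=\inf_{\widehat f}\sup_{Q\in\cQ}\EE\,\cE_Q(\widehat f)$.

\subsection{Monotonicity and Convexity}

The Pareto distance is $d_\bR(f,f')=\max_k\{\cR_k(f)-\cR_k(f')\}$. For $t\in[0,1]$, the moduli of monotonicity are
\[
\um(t)=\sup_{d_\bR(f,f')\le t}\{\cR_Q(f)-\cR_Q(f')\},\qquad
\lm(t)=\inf_{d_\bR(f,f')\le -t}\{\cR_Q(f')-\cR_Q(f)\}.
\]
Weak monotonicity means $\um(0)=0$. An upper bound on $\um$ or a lower bound on $\lm$ is a system of inequalities that are linear in $Q$. Any family defined by such bounds is therefore convex.

\begin{assumption}[Convex family]\label{asm}
The family $\cQ$ is nonempty and convex.
\end{assumption}

We make this assumption throughout. It places no convexity requirement on $\cF$ or on the loss. It also holds for mixtures of known sources \citep{mansour}, for covariate or label shift from a known source, and for the family of all distributions. In the other direction, monotonicity is very expressive.

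\begin{lemma}[Monotonicity encodes moment conditions]\label{lem:embed}
Let $\cF_0$ consist of $2^k$ models with losses in $[0,1/2]$, where $k\ge1$, and let $\phi_1,\dots,\phi_M:\cZ\to[-1,1]$. One can add dominated models with losses in $[1/2,1]$ and define $K=2k$ benchmarks so that the Pareto set is $\cF_0$, its members have pairwise Pareto distance $1/2$, and
\[
\{Q:\um(t)\le t\text{ for all }t\}=\{Q:\EE_Q\phi_i=0\text{ for all }i\}.
\]
\end{lemma}
The proof is in Appendix~\ref{app:embed}.

\subsection{Dominating Sets}

The global size of the problem enters our bounds only through the following notion.

\begin{definition}[Dominating set]
A finite set $S\subseteq\cF$ is \emph{$\eps$-dominating} if there is a measurable map $\sigma:\cF\to S$ with $\cR_Q(\sigma(f))\le\cR_Q(f)+\eps$ for all $f\in\cF$ and $Q\in\cQ$.
\end{definition}

Given $\eps\in(0,1/2]$, a bound $N\ge3$ on the size of such a set, and an integer $b\ge2$, let
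\begin{equation}\label{eq:L}
L_b=\big\lceil\log_b(\eps^{-2}\log N)\big\rceil .
\end{equation}
A finite class dominates itself, so that $L_2=O(\log\log|\cF|+\log(1/\eps))$ whatever the moduli are. For a general class, a $t$-Pareto set is $\eps$-dominating if $\um(t)\le\eps$ on $\cQ$. Moreover, $\Npar(t)\le(1+1/t)^{K-1}$ \citep[Appendix C.2]{wegel}. Thus $\um(t)\le t$ gives $L_2=O(\log(K/\eps))$.

\section{A New Complexity Measure: Localized Covering Numbers}\label{sec:complexity}

A Pareto cover must serve all admissible targets at once. We only ask to serve those in a ball
\[
B(P,r)=\{Q\in\cQ:\KL(Q,P)\le r\}.
\]
We also replace the cover by a prior $\pi$ on $\cF$, as in the fractional covering number of \citet{chen}.

\begin{definition}[Localized covering number]\label{def:loc}
For $\eps,r>0$, let
\[
\Nloc(\eps,r)=\sup_{P\in\cQ}\ \inf_{\pi}\ \sup_{Q\in B(P,r)}\ \frac1{\pi\{f:\cE_Q(f)\le\eps\}} .
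\]
The \emph{localized complexity} is
\[
\Comp(\eps)=\sup\Big\{\frac{\log\Nloc(\eps,r)}{r}:\ r>0,\ \Nloc(\eps,r)\ge2\Big\},
\]
with $\sup\emptyset=0$.
\end{definition}

If every ball of radius $r$ has a list of $M$ models containing an $\eps$-optimal model for each of its targets, then $\Nloc(\eps,r)\le M$. The numerator of $\Comp$ measures the information needed to name a good model. The denominator bounds the information that one sample supplies.

\subsection{A PAC-Bayesian Version}

Our estimator works with a smooth form of Definition~\ref{def:loc}. The \emph{soft risk} of a prior $\pi$ at temperature $\beta>0$ is
\begin{equation}\label{eq:gibbs}
\cR_Q^\beta(\pi)=-\beta\log\EE_{f\sim\pi}\,e^{-\cR_Q(f)/\beta}
=\min_\rho\big\{\EE_{f\sim\rho}\cR_Q(f)+\beta\KL(\rho,\pi)\big\},
\end{equation}
where the second equality is the Gibbs variational principle. Let $\cE_Q^\beta(\pi)=\cR_Q^\beta(\pi)-\cR_Q^\star$. Informally, $\cE_Q^\beta(\pi)\le\eps$ says that $\pi$ is as useful as a list of $e^{\eps/\beta}$ models containing an $\eps$-optimal one.

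\begin{definition}[Fano profile]\label{def:profile}
For $n\ge1$ and $\beta>0$, let
\[
\varphi_n(\beta)=\sup_{P\in\cQ}\ \inf_\pi\ \sup_{Q\in\cQ}\big\{\cE_Q^\beta(\pi)-\beta n\KL(Q,P)\big\}.
\]
\end{definition}

Both definitions involve only the law of a single observation. The sample size appears in $\varphi_n$ as a scalar.

\subsection{Discussion}

\paragraph{Comparison with the Pareto covering number.}
If $f_P$ minimizes $\cR_P$, then Pinsker's inequality gives
\begin{equation}\label{eq:pinsker}
\cE_Q(f_P)\le2\,\mathrm{TV}(Q,P)\le\sqrt{2\KL(Q,P)} .
\end{equation}
Hence $\Nloc(\eps,r)=1$ for $r\le\eps^2/2$. If $\um(t)\le\eps$ on $\cQ$, then also $\Nloc(\eps,r)\le\Npar(t)$ for all $r$. It follows that $\Comp(\eps)\le2\eps^{-2}\log\Npar(t)$, which is the rate of \citet[Theorem 2]{wegel}. This inequality can be far from tight.

\begin{example}[Dominated models as control variates]\label{ex}
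Let $|\cF_0|=2^k$ and $z=(y,A)$, where $y\in\cF_0$ and $A\subseteq\cF_0$. Set
\[
\ell(f,z)=\tfrac18\one\{f\ne y\}+\tfrac38\one\{f\notin A\}.
\]
Use Lemma~\ref{lem:embed} to impose $Q(f\in A)=1/2$ for every $f\in\cF_0$. Then $\mathfrak M_n\le1/(4\sqrt n)$ for all $K=2k$. Yet $\Npar(t)=2^{K/2}$ for $t<1/2$, and Pareto ERM at any scale has worst-case expected excess risk at least $1/26$ when $1\le n<K/2$. If the dominated models have a constant loss instead, the front is unchanged but $\Comp(1/8)\ge K/2$. We verify these claims in Appendix~\ref{app:embed}.
\end{example}

\paragraph{Covering versus packing.}
One obstacle noted by \citet{wegel} is that covering and packing numbers of a quasi-metric need not be comparable. Priors remove this obstacle. For finite $\cF$, the minimax theorem shows that the best mass a prior can guarantee on a ball equals
$\inf_\Pi\max_f\Pi\{Q:\cE_Q(f)\le\eps\}$,
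where $\Pi$ ranges over finitely supported distributions on that ball. This is the packing quantity in Fano's method. The work lies in the upper bound, because the learner does not know which ball contains the target and in general cannot find out.

\section{Transfer Learning over Convex Families}

\subsection{The Statistical Complexity of a Fixed Problem}

\begin{theorem}\label{thm:main}
Let Assumption~\ref{asm} hold, let $\eps\in(0,1/2]$, and suppose that there is an $\eps$-dominating set of size at most $N$, where $N\ge3$. With $L_b$ as in \eqref{eq:L},
\begin{enumerate}[label=(\roman*)]
\item $n^\star(\eps)\ge\frac25\,\Comp(\eps)$;
\item $n^\star(40L_2^2\,\eps)\le32L_2^2\max\{\Comp(\eps),1\}$;
\item $n^\star(80L_b\,\eps)\le2bL_b\,\lceil2\Comp(\eps)+\eps^{-2}\rceil$ for every integer $b\ge2$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:main}. Part (i) is Fano's inequality. Parts (ii) and (iii) are its converse. Part (ii) has no term $\eps^{-2}$, so it also captures fast rates. Part (iii) includes that term and loses less accuracy.

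For the family $\{Q:\um(t)\le t\text{ for all }t\}$, the theorem determines the sample complexity of every $(\cF,\bR,\ell)$ up to powers of $\log(K/\eps)$ in accuracy and sample size. For a finite model zoo, it does so under any bounds on the two moduli, with $\log|\cF|$ in place of $K$. The hardness of a finite front under the \emph{worst} loss is the special case $\cZ=\{0,1\}^\cF$, $\ell(f,z)=z_f$, since losses can be rounded at random without changing any risk. With $\cQ$ the family of all distributions, the theorem applies to the general learning setting of \citet{ssss}, where ERM can fail.

\paragraph{Higher confidence and unknown moduli.}
Suppose that the target lies in one of $M$ candidate families. Run a learner for each of them on $s=\lceil\log(2/\delta)\rceil$ independent samples. Then apply ERM to the $Ms$ outputs, using $\lceil2\eps^{-2}\log(4Ms/\delta)\rceil$ further observations. By Hoeffding's inequality, with probability $1-\delta$ this loses at most $\eps$ against the guarantee for the correct family.

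\subsection{A Nearly Minimax Estimator for Every Convex Family}

\paragraph{Annealed EW.}
Our estimator is a form of exponential weights (EW) whose temperature rises in stages. Fix an $\eps$-dominating set $S$ and integers $n\ge1$ and $b\ge2$. For weights $w$ on $S$ and a temperature $\beta$, consider the convex program
\begin{equation}\label{eq:program}
\min_{p,\,u}\ \sup_{Q\in\cQ}\ \max_{f\in\supp w}\Big\{\cR_Q^\beta(p)-\cR_Q(f)-2\beta n\,\EE_{z\sim Q}\log u(f,z)\Big\}.
\end{equation}
Here $p$ is a prior on $S$, and $u:\supp w\times\cZ\to[1/2,\infty)$ satisfies $\sum_fw(f)u(f,z)=1$ for every $z$. The program asks for a prior $p$ and an update rule $u$ such that any model that clearly beats $p$ tends to gain weight.

Let $L=L_b$, $m=2bn$ and $\beta_j=b^j\eps/\log N$. Start from the uniform prior $\pi_0$ on $S$. In stage $j=1,\dots,L$:
\begin{enumerate}[label=(\roman*)]
\item Set $w_1=\pi_{j-1}$.
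\item For $i=1,\dots,m$, let $(p_i,u_i)$ solve \eqref{eq:program} at $(w_i,\beta_j)$. Draw a fresh target sample $z_i$ and set $w_{i+1}(f)=w_i(f)\,u_i(f,z_i)$.
\item Set $\pi_j=\frac1m\sum_{i=1}^mp_i$.
\end{enumerate}
Return $\widehat f_{\mathrm{ann}}\sim\pi_L$. The estimator uses $2bLn$ samples. It does not need the value of $\Comp$ or $\varphi_n$.

\begin{theorem}\label{thm:anneal}
Under the assumptions of Theorem~\ref{thm:main}, for every $n\ge1$,
\[
\sup_{\beta>0}\varphi_n(\beta)\le\mathfrak M_n
\qquad\text{and}\qquad
\sup_{Q\in\cQ}\EE\,\cE_Q(\widehat f_{\mathrm{ann}})\le\sum_{j=1}^{L}\varphi_n(\beta_j)+(L+3)\eps .
\]
In particular, the worst-case risk of annealed EW is at most $L\,\mathfrak M_n+(L+3)\eps$.
\end{theorem}

The lower bound is the largest value of the profile, and the upper bound is its sum over a geometric grid. The two are related as Sudakov's bound is to Dudley's.

The theorem also turns stable oracles into learners. Suppose that an oracle knows $Q$ exactly and returns a distribution $\rho_Q$ with mean excess risk at most $\eps$. Suppose also that $\KL(\rho_Q,\rho_P)\le n\KL(Q,P)$ for all $P,Q\in\cQ$. Then $\varphi_n\le\eps$ by \eqref{eq:gibbs}, so $2bLn$ samples achieve excess risk $O(L\eps)$.

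\paragraph{Proof outline of Theorem~\ref{thm:anneal}.}
The lower bound is a PAC-Bayesian form of Fano's inequality, as in \citet{zhang}. For the upper bound, we dualize \eqref{eq:program}. The adversary then draws a pair $(Q,f)$, and we replace $Q$ by its conditional mean given $f$. Convexity keeps this mean in $\cQ$. The replacement can only help the adversary, because the soft risk is concave in $Q$. What remains is bounded by the profile.

This duality step follows exploration by optimization \citep{ls20,lg21,foster22,xuzeevi}, and the idea of compressing the object to be learned appears in \citet{russo}. The new ingredient is to pay the \emph{soft} risk in each round. The guarantee that one stage delivers then has the same form as the one it started from, at a temperature $b$ times higher, so the stages can be chained. The full proof is in Appendix~\ref{app:anneal}.

\subsection{The Loss in Accuracy Is Necessary}

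One might hope to replace the sum in Theorem~\ref{thm:anneal} by its largest term. This is impossible.

\begin{theorem}\label{thm:sharp}
For all integers $m,d\ge2$, there is a problem with at most $(4d)^{m+1}$ benchmarks and $\cQ=\{Q:\um(t)\le t\text{ for all }t\}$ such that
\[
\Comp(1/m)\le5m^4\qquad\text{and}\qquad n^\star(1/4)\ge d .
\]
\end{theorem}

The proof is in Appendix~\ref{app:sharp}. To compare it with Theorem~\ref{thm:main}, fix $a\ge3$. Let $A_K$ be the infimum of the factors $A$ for which
\[
n^\star(A\eps)\le(\log K)^a\big(\Comp(\eps)+\eps^{-2}\big)
\]
holds for all $\eps\in[1/K,1/2]$ and all problems with this modulus and at most $K$ benchmarks. Then, as $K\to\infty$,
\[
A_K=\Theta\Big(\frac{\log K}{\log\log K}\Big).
\]
The upper bound is Theorem~\ref{thm:main}(iii) with $b=\lceil\log K\rceil$. For the lower bound, take $d=\lceil(\log K)^{a+5}\rceil$, $m=\lfloor\log K/\log(4d)\rfloor-1$ and $\eps=1/m$. The inequality then gives $n^\star(A/m)\le6(\log K)^{a+4}<d$ for large $K$, which forces $A>m/4$.

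\subsection{Many Strongly Convex Benchmarks}

\citet{wegel} turn to aggregation because the rate $\sqrt{K/n}$ is too slow when there are many benchmarks. If the benchmarks are strongly convex, one can keep the whole class as the comparator, with no bound on the modulus.

\begin{corollary}\label{cor}
Let $z=(x,y)$, let $\nu$ be a distribution of $x$, and let $\cF\subset L^2(\nu)$ be compact and convex. Suppose that $|\ell(f,z)-\ell(f',z)|\le|f(x)-f'(x)|$. Suppose that each of the $K\ge2$ benchmarks is $1$-Lipschitz and $\eta$-strongly convex in $L^2(\nu)$, with $\eta\in(0,1]$. Let $\cQ$ consist of the weakly monotone targets with marginal $\nu$. Then, for $\eps\in(0,1/2]$,
\[
\Comp(\eps)\le\frac{66\log K}{\eta^2\eps^2}
\qquad\text{and}\qquad
n^\star(\eps)=O\Big(\frac{\log K}{\eta^2\eps^2}\,\log^3\frac{2\log K}{\eta\eps}\Big).
\]
\end{corollary}

The proof, in Appendix~\ref{app:cor}, shows how Theorem~\ref{thm:main} is used: one exhibits a short list for each ball, and no estimator has to be analyzed.

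\section{Conclusion}

The sample complexity of a fixed transfer problem is governed by a localized covering number whenever the admissible targets form a convex set. Exact and approximate monotonicity are special cases. Several questions remain. Our learners return a member of the class they compete with, so the results do not cover model selection aggregation, where excess risk can be negative. They also assume exact benchmark scores, since monotonicity is not a jointly convex condition on sources and target. Finally, we do not know whether the squares in Theorem~\ref{thm:main}(ii) are needed.

\appendix

\section{Proof of Theorem~\ref{thm:anneal}}\label{app:anneal}

We use the minimax theorem of \citet{fan} in the following form. Let $X$ be a compact convex subset of a Hausdorff topological vector space, and let $Y$ be a convex set. If $g:X\times Y\to\mathbb R$ is convex and lower semicontinuous in $x$ and concave in $y$, then $\min_x\sup_yg=\sup_y\min_xg$.

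By the first expression in \eqref{eq:gibbs}, $\cR_Q^\beta(\pi)$ is convex in $\pi$. By the second, it is a minimum of affine functions of $Q$, and hence concave in $Q$.

\subsection{Lower Bound}

Fix a learner using $n$ samples, and let $\rho_Q$ be the law of its output under $Q^{\otimes n}$. Data processing gives $\KL(\rho_Q,\rho_P)\le n\KL(Q,P)$. By \eqref{eq:gibbs},
\[
\cE_Q^\beta(\rho_P)-\beta n\KL(Q,P)\le\EE_{f\sim\rho_Q}\cE_Q(f).
\]
Taking $\pi=\rho_P$ in Definition~\ref{def:profile} shows that $\varphi_n(\beta)$ is at most the worst-case risk of this learner. Hence $\varphi_n(\beta)\le\mathfrak M_n$.

\subsection{One Sample}

\begin{lemma}\label{lem:one}
For every distribution $w$ on $S$ and every $\beta>0$, the minimum in \eqref{eq:program} is attained and is at most $\varphi_n(\beta)+\eps$.
\end{lemma}

\begin{proof}
Every feasible $u$ satisfies $1/2\le u(f,z)\le1/w(f)$. So the feasible pairs $(p,u)$ form a compact convex set in the product topology. For a finitely supported distribution $\Pi$ on $\cQ\times\supp w$, let
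\[
g(p,u;\Pi)=\EE_{(Q,f)\sim\Pi}\Big[\cR_Q^\beta(p)-\cR_Q(f)-2\beta n\,\EE_{z\sim Q}\log u(f,z)\Big].
\]
This function is linear in $\Pi$ and convex in $(p,u)$. It is continuous in $(p,u)$ by dominated convergence. By the minimax theorem, it suffices to show that $\min_{p,u}g(p,u;\Pi)\le\varphi_n(\beta)+\eps$ for each fixed $\Pi$.

\emph{Averaging the targets.} Let $v$ be the law of $f$ under $\Pi$. For $v(f)>0$, define
\[
Q_f=\EE_\Pi[Q\mid f],\qquad P=\sum_fv(f)\,Q_f .
\]
By Assumption~\ref{asm}, $P$ and all $Q_f$ belong to $\cQ$. The bracket in $g$ is concave in $Q$, so Jensen's inequality gives
\begin{equation}\label{eq:collapse}
g(p,u;\Pi)\le\sum_fv(f)\Big[\cR_{Q_f}^\beta(p)-\cR_{Q_f}(f)-2\beta n\,\EE_{z\sim Q_f}\log u(f,z)\Big].
\end{equation}

\emph{Choice of the update.} Set $u(f,z)=1$ if $P(z)=0$. Otherwise set
\[
u(f,z)=\frac12+\frac12\cdot\frac{v(f)\,Q_f(z)}{w(f)\,P(z)},
\]
reading $v(f)Q_f(z)$ as $0$ when $v(f)=0$. This $u$ is feasible. Since $2\log\frac{1+x}2\ge\log x$,
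\begin{equation}\label{eq:update}
2\sum_fv(f)\,\EE_{z\sim Q_f}\log u(f,z)\ \ge\ \KL(v,w)+\sum_fv(f)\KL(Q_f,P).
\end{equation}
All these divergences are finite, because $Q_f\le P/v(f)$ and $\supp v\subseteq\supp w$.

\emph{Choice of the prior.} Fix $\zeta>0$. Definition~\ref{def:profile} at the center $P$ gives a prior $\pi$ with
\[
\cR_Q^\beta(\pi)-\cR_Q^\star\le\varphi_n(\beta)+\zeta+\beta n\KL(Q,P)\qquad\text{for all }Q\in\cQ .
\]
Let $p$ be the image of $\pi$ under $\sigma:\cF\to S$. Then $\cR_Q^\beta(p)\le\cR_Q^\beta(\pi)+\eps$ for all $Q\in\cQ$. Since $\cR_{Q_f}(f)\ge\cR_{Q_f}^\star$, we obtain
\begin{equation}\label{eq:prior}
\cR_{Q_f}^\beta(p)-\cR_{Q_f}(f)\le\varphi_n(\beta)+\zeta+\eps+\beta n\KL(Q_f,P).
\end{equation}
Insert \eqref{eq:update} and \eqref{eq:prior} into \eqref{eq:collapse}. The terms $\KL(Q_f,P)$ cancel, and $\KL(v,w)\ge0$. Hence $g(p,u;\Pi)\le\varphi_n(\beta)+\zeta+\eps$. Letting $\zeta\to0$ proves the lemma.
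\end{proof}

\subsection{One Stage}

\begin{lemma}\label{lem:stage}
Let the samples be drawn from $Q\in\cQ$, and let $\EE_j$ denote expectation given the stages before $j$. Then
\[
\EE_j\,\cE_Q^{\beta_j}(\pi_j)\le\cE_Q^{\beta_{j-1}}(\pi_{j-1})+\varphi_n(\beta_j)+\eps .
\]
\end{lemma}

\begin{proof}
Condition on the earlier stages, and let $\rho$ attain the minimum in \eqref{eq:gibbs} for $\cR_Q^{\beta_{j-1}}(\pi_{j-1})$. Since $u_i\ge1/2$, all $w_i$ have the same support as $\pi_{j-1}$, which contains that of $\rho$. For the same reason, each $D_i=\KL(\rho,w_i)$ is a bounded random variable. The update rule gives
\[
D_i-D_{i+1}=\EE_{f\sim\rho}\log u_i(f,z_i).
\]
The pair $(p_i,u_i)$ is chosen before $z_i$ is drawn. Averaging the guarantee of Lemma~\ref{lem:one} over $f\sim\rho$ therefore yields
\[
\EE_j\,\cR_Q^{\beta_j}(p_i)\le\EE_{f\sim\rho}\cR_Q(f)+\varphi_n(\beta_j)+\eps+2\beta_jn\,\EE_j[D_i-D_{i+1}].
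\]
Now average over $i=1,\dots,m$. The last term telescopes, $D_{m+1}\ge0$, and $2\beta_jn/m=\beta_{j-1}$. By convexity of the soft risk in the prior,
\[
\EE_j\,\cR_Q^{\beta_j}(\pi_j)\le\EE_{f\sim\rho}\cR_Q(f)+\beta_{j-1}\KL(\rho,\pi_{j-1})+\varphi_n(\beta_j)+\eps .
\]
The first two terms on the right sum to $\cR_Q^{\beta_{j-1}}(\pi_{j-1})$. Subtract $\cR_Q^\star$ from both sides.
\end{proof}

\subsection{Main Proof}

The set $S$ contains an $\eps$-optimal model, and this model has mass at least $1/N$ under $\pi_0$. Thus $\cE_Q^{\beta_0}(\pi_0)\le\eps+\beta_0\log N=2\eps$. Applying Lemma~\ref{lem:stage} to each stage gives
\[
\EE\,\cE_Q^{\beta_L}(\pi_L)\le(L+2)\eps+\sum_{j=1}^L\varphi_n(\beta_j).
\]
Risks lie in $[0,1]$, so Hoeffding's lemma gives
\[
\EE_{f\sim\pi_L}\cR_Q(f)\le\cR_Q^{\beta_L}(\pi_L)+\frac1{8\beta_L}.
\]
By \eqref{eq:L}, $\beta_L\ge1/\eps$, so the last term is at most $\eps/8$. This proves Theorem~\ref{thm:anneal}. \qed

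\begin{remark}[General sample spaces]\label{rem:dom}
Countability was used only for compactness and measurability. Suppose instead that $\cQ$ is dominated by a probability measure $\mu$. In Lemma~\ref{lem:one}, use densities and the weak topology of $L^2(\mu)$ for $u$. The feasible set is weakly compact. On it, $g$ is convex and norm continuous, hence weakly lower semicontinuous. To make the estimator measurable, round each $u_i$ down to finitely many values and renormalize the weights, so that only finitely many weight vectors occur. Renormalizing only increases weights. The rounding error can be made smaller than the unused slack $7\eps/8$.
\end{remark}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

Write $G_Q=\{f:\cE_Q(f)\le\eps\}$. We use the following consequence of data processing. If an event has probability $a$ under $\mu$ and $a'$ under $\mu'$, then
\begin{equation}\label{eq:fano}
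\KL(\mu,\mu')\ge a\log(1/a')-h(a),
\end{equation}
where $h(a)\le\log2$ is the binary entropy.

\subsection{Proof of Part (i)}

Suppose that a learner with $n$ samples is $\eps$-accurate with probability $9/10$, and let $\rho_Q$ be its output law. For $Q\in B(P,r)$ we have $\rho_Q(G_Q)\ge0.9$ and $\KL(\rho_Q,\rho_P)\le nr$. By \eqref{eq:fano},
\[
0.9\log\frac1{\rho_P(G_Q)}\le nr+h(0.9).
\]
Hence $0.9\log\Nloc(\eps,r)\le nr+h(0.9)$. Also $h(0.9)<0.33<\frac12\log2$. So $\Nloc(\eps,r)\ge2$ implies $nr\ge0.4\log\Nloc(\eps,r)$, which proves (i).

\subsection{Preliminary Lemmata}

The first lemma merges the priors for all radii around one center. Note that $\Comp(\eps)\le2\eps^{-2}\log N$ is finite.

\begin{lemma}\label{lem:merge}
Let $T>0$ satisfy $T\ge\Comp(\eps)$. For each $P\in\cQ$ there is a prior $\bar\pi$ with
\[
\cE_Q^\beta(\bar\pi)\le\eps+\beta\big(2T\KL(Q,P)+3\big)\qquad\text{for all }Q\in\cQ\text{ and }\beta>0.
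\]
In particular, $\varphi_n(\beta)\le\eps+3\beta$ whenever $n\ge2T$.
\end{lemma}

\begin{proof}
For each integer $i\ge1$, we have $\log\Nloc(\eps,i/T)\le\max\{\log2,i\}=i$. So there is a prior $\pi^{(i)}$ with $\pi^{(i)}(G_Q)\ge e^{-i}/2$ for all $Q\in B(P,i/T)$. Let $\bar\pi=\sum_{i\ge1}2^{-i}\pi^{(i)}$. If $r=\KL(Q,P)$ is finite, take $i=\lfloor Tr\rfloor+1$ to get
\[
\log\frac1{\bar\pi(G_Q)}\le i(1+\log2)+\log2\le2Tr+3 .
\]
Restricting the expectation in \eqref{eq:gibbs} to $G_Q$ gives $\cE_Q^\beta(\bar\pi)\le\eps+\beta\log(1/\bar\pi(G_Q))$.
\end{proof}

The term $3\beta$ is too large at high temperatures. To remove it, we show that a small ball is served by a single randomized model. The proof combines the iteration of an approximate convexity inequality \citep[cf.][]{hyers} with Maurey's sampling argument \citep{pisier}.

\begin{lemma}[From pairs to a common hedge]\label{lem:hedge}
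Let $B\subseteq\cQ$ be nonempty and convex, with $G_Q\cap G_{Q'}\ne\emptyset$ for all $Q,Q'\in B$. Then there is a distribution $\rho$ on $S$ with $\EE_{f\sim\rho}\cE_Q(f)\le(L_2+2)\eps$ for all $Q\in B$.
\end{lemma}

\begin{proof}
Write $L=L_2$. A common $\eps$-optimal model shows that
\[
\cR^\star_{(Q+Q')/2}\le\tfrac12(\cR_Q^\star+\cR_{Q'}^\star)+\eps\qquad\text{for all }Q,Q'\in B.
\]
Since $B$ is convex, we can iterate this. The average $\widehat Q$ of any $Q_1,\dots,Q_{2^L}\in B$ satisfies $\cR^\star_{\widehat Q}\le2^{-L}\sum_i\cR^\star_{Q_i}+L\eps$.

Let $\Pi$ be a finitely supported distribution on $B$ with mean $\bar Q$, and draw the $Q_i$ independently from $\Pi$. Hoeffding's maximal inequality and \eqref{eq:L} give
\[
\EE\max_{f\in S}\big\{\cR_{\bar Q}(f)-\cR_{\widehat Q}(f)\big\}\le\sqrt{2^{-L-1}\log N}\le\eps .
\]
Since $S$ is $\eps$-dominating,
\[
\min_{f\in S}\cR_{\bar Q}(f)\le\EE\min_{f\in S}\cR_{\widehat Q}(f)+\eps\le\EE\,\cR^\star_{\widehat Q}+2\eps\le\EE_{Q\sim\Pi}\cR_Q^\star+(L+2)\eps .
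\]
So $\min_{f\in S}\EE_{Q\sim\Pi}\cE_Q(f)\le(L+2)\eps$ for every $\Pi$. The minimax theorem gives $\rho$.
\end{proof}

\subsection{Proof of Parts (ii) and (iii)}

\paragraph{Part (ii).}
Let $b=2$, $L=L_2$, $T=\max\{\Comp(\eps),1\}$ and $n=\lceil7LT\rceil\le8LT$. Then $L\ge2$, and all temperatures $\beta_j$ are at most $2/\eps$. We claim that
\begin{equation}\label{eq:claim}
\varphi_n(\beta)\le(L+3)\eps\qquad\text{for all }\beta\le2/\eps .
\end{equation}
For $\beta\le\eps$, this follows from Lemma~\ref{lem:merge}. Let $\beta\in(\eps,2/\eps]$ and fix $P\in\cQ$.

We have $\Nloc(\eps,1/(2T))<2$, since otherwise $\Comp(\eps)\ge2T\log2>T$. So some prior gives mass greater than $1/2$ to $G_Q$ for every $Q$ in $B=B(P,1/(2T))$. Any two of these sets therefore intersect. The ball $B$ is convex, so Lemma~\ref{lem:hedge} provides a distribution $\rho$. With $\bar\pi$ from Lemma~\ref{lem:merge}, set
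\[
\pi=(1-\alpha)\rho+\alpha\bar\pi,\qquad\alpha=\frac{\eps}{2\beta}\in\Big[\frac{\eps^2}4,\frac12\Big].
\]
If $Q\in B$, then \eqref{eq:gibbs} and $\KL(\rho,\pi)\le-\log(1-\alpha)\le2\alpha$ give
\[
\cE_Q^\beta(\pi)\le(L+2)\eps+2\alpha\beta=(L+3)\eps .
\]
If $Q\notin B$, then $r=\KL(Q,P)$ satisfies $1\le2Tr$. Also, $\log(1/\alpha)\le(L+2)\log2$. Since $\pi\ge\alpha\bar\pi$,
\[
\cE_Q^\beta(\pi)\le\eps+\beta\big(2Tr+3+(L+2)\log2\big)
\le\eps+\beta Tr\big(8+2(L+2)\log2\big)\le\eps+\beta nr .
\]
The last step uses $8+2(L+2)\log2\le7L$ for $L\ge2$. This proves \eqref{eq:claim}.

By Theorem~\ref{thm:anneal}, annealed EW has expected excess risk at most $(L+1)(L+3)\eps\le4L^2\eps$. It uses $4Ln\le32L^2T$ samples. Markov's inequality gives (ii).

\paragraph{Part (iii).}
Let $n=\lceil2\Comp(\eps)+\eps^{-2}\rceil$. For $\beta\le\eps$, Lemma~\ref{lem:merge} with $T=n/2$ gives $\varphi_n(\beta)\le4\eps$. For $\beta>\eps$, take $\pi$ to be the point mass at $f_P$. By \eqref{eq:pinsker},
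\[
\varphi_n(\beta)\le\sup_{r\ge0}\big\{\sqrt{2r}-\beta nr\big\}=\frac1{2\beta n}\le\eps .
\]
Theorem~\ref{thm:anneal} bounds the expected excess risk by $(5L_b+3)\eps\le8L_b\eps$. Markov's inequality gives (iii). \qed

\section{Deferred Proofs}

\subsection{Proofs of Lemma~\ref{lem:embed} and Example~\ref{ex}}\label{app:embed}

\begin{proof}[Proof of Lemma~\ref{lem:embed}]
Identify $\cF_0$ with $\{0,1\}^k$ and set $\bR(f)=\frac12(f,\one-f)$. Distinct members of $\cF_0$ are incomparable and have Pareto distance $1/2$. Put $\phi_0=0$. For $i=0,\dots,M$, add a model $g_i$ with $\bR(g_i)=\one$ and loss $3/4+\phi_i(z)/4$.

The condition that $\um(t)\le t$ for all $t$ says that $\cR_Q(f)-\cR_Q(f')\le\max\{d_\bR(f,f'),0\}$ for all pairs. It holds automatically within $\cF_0$, where risks differ by at most $1/2$. It holds for the pairs $(f,g_i)$ because $\cR_Q(f)\le1/2\le\cR_Q(g_i)$. It holds for the pairs $(g_i,f)$ because $d_\bR(g_i,f)=1$. For the pairs $(g_i,g_j)$, it says that all $g_i$ have the same risk, that is, $\EE_Q\phi_i=0$ for all $i$.
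\end{proof}

\begin{proof}[Proof of the claims in Example~\ref{ex}]
Take $\phi_f=2\cdot\one\{f\in A\}-1$. For $Q\in\cQ$, the second term of the loss has the same mean for all $f\in\cF_0$. So the best model is the mode of $y$. The empirical law of $y$ has expected $\ell_2$-error at most $n^{-1/2}$. Hence the empirical mode has expected excess risk at most $\frac18\cdot2n^{-1/2}$.

Now let $y\equiv y_0$ and let $A$ be a uniformly random subset. Every other model in $\cF_0$ has excess risk $1/8$. For $t\ge1/2$, Pareto ERM returns a fixed model, which is wrong for some $y_0$. For $t<1/2$, it is ERM over $\cF_0$. With probability at least $1/2$, at least half of the sets $A_i$ miss $y_0$, and then $y_0$ has empirical risk at least $3/16$. Independently, if $n<k$, some other model lies in every $A_i$ with probability
\[
1-(1-2^{-n})^{2^k-1}\ge1-e^{-1}.
\]
That model has empirical risk $1/8$. So the expected excess risk is at least $(1-e^{-1})/16>1/26$.

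Finally, if all $g_i$ have loss $3/4$, then $\cQ$ contains all distributions. Let $y$ and $A$ be independent and uniform under $P$, and let $Q_f=P(\,\cdot\mid f\in A)$. Then $\KL(Q_f,P)=\log2$, and $f$ is the only $1/8$-optimal model for $Q_f$. Thus $\Nloc(1/8,\log2)\ge2^k$ and $\Comp(1/8)\ge k$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:sharp}}\label{app:sharp}

We combine $m$ polynomial interpolation problems. Each needs $d$ samples, but a sample carries very different amounts of information about them. As a result, any one ball detects the hardness of at most one problem.

\paragraph{Construction.}
For $j\in[m]$, let $\mathbb F_j$ be the field with $q_j=2^{(4d)^j}$ elements. An observation is $z=((x_j,y_j))_{j\le m}$ with $x_j,y_j\in\mathbb F_j$. A model $f\in\cF_0$ is a tuple of polynomials $f_j$ over $\mathbb F_j$ of degree less than $d$. Its loss is
\[
\ell(f,z)=\frac1{2m}\sum_{j=1}^m\one\{f_j(x_j)\ne y_j\}.
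\]
Apply Lemma~\ref{lem:embed} with the functions $\one\{x_j=a\}-1/q_j$, for $j\in[m]$ and $a\in\mathbb F_j$. Then $\cQ$ consists of the distributions under which each $x_j$ is uniform. The number of benchmarks is $2\log_2|\cF_0|=2d\sum_j(4d)^j\le(4d)^{m+1}$.

\paragraph{Lower bound on the sample complexity.}
Draw $f^\star$ uniformly from $\cF_0$. Let the $x_j$ be independent and uniform, and let $y_j=f_j^\star(x_j)$, so that $\cR_Q^\star=0$. Condition on $n<d$ samples and on the learner's output. The values of a random polynomial of degree less than $d$ are $d$-wise independent and uniform. So $f_j^\star(a)$ is still uniform at every unobserved point $a$.

A fixed polynomial therefore errs in component $j$ with conditional probability at least $1-(d+1)/q_j\ge0.98$. The added models have loss at least $1/2$. Hence every learner has expected excess risk at least $0.49$ for some $f^\star$. A learner that is $1/4$-accurate with probability $9/10$ has expected excess risk at most $0.35$. Thus $n^\star(1/4)\ge d$.

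\paragraph{Upper bound on the localized complexity.}
Fix $P\in\cQ$ and $r>0$, and let $s=m(r+1)$. We build a list of polynomials for each component.

\emph{Small fields: $d\log q_j\le s$.} List all $q_j^d\le e^s$ polynomials.

\emph{Large fields: $\log q_j\ge4s$.} List the zero polynomial and every $g$ with $P(g(x_j)=y_j)\ge e^{-s}$. We bound the number $M$ of the latter by the argument of \citet{johnson}. Since also $\log q_j\ge2\log(2d)$, we have $d/q_j\le e^{-2s}/2$. Two distinct polynomials agree at fewer than $d$ points, and $x_j$ is uniform. So they both fit $(x_j,y_j)$ with $P$-probability at most $e^{-2s}/2$.

Let $W$ count how many of the $M$ polynomials fit $(x_j,y_j)$. Then $\EE_PW\ge Me^{-s}$, and
\[
(\EE_PW)^2\le\EE_PW^2\le\EE_PW+\tfrac12M^2e^{-2s}\le\EE_PW+\tfrac12(\EE_PW)^2 .
\]
Hence $\EE_PW\le2$ and $M\le2e^s$.

Now let $Q\in B(P,r)$. If the best polynomial for $Q$ fits with $Q$-probability at least $1/m$, then by \eqref{eq:fano} it fits with $P$-probability at least $e^{-s}$. So it is on the list. Otherwise, every polynomial is within $1/m$ of the best error probability.

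\emph{Remaining fields: $s/d<\log q_j<4s$.} Consecutive values of $\log q_j$ have ratio $4d$, so there is at most one such $j$. List only the zero polynomial.

The product of the lists has at most $(3e^s)^m$ elements. For every $Q\in B(P,r)$, it contains a model with excess risk at most $\frac1{2m}(m\cdot\frac1m+1)=\frac1m$. Thus
\[
\log\Nloc(1/m,r)\le m(s+\log3)\le m^2r+2m^2 .
\]
By \eqref{eq:pinsker}, only radii $r>1/(2m^2)$ contribute to $\Comp(1/m)$. Hence $\Comp(1/m)\le m^2+4m^4\le5m^4$. \qed

\subsection{Proof of Corollary~\ref{cor}}\label{app:cor}

All norms are those of $L^2(\nu)$. The family $\cQ$ is convex.

\paragraph{Covering the Pareto set.}
For a probability vector $\lambda$ on $[K]$, let $f_\lambda$ be the unique minimizer of $\sum_k\lambda_k\cR_k$. By the separating hyperplane theorem, every Pareto optimal model equals some $f_\lambda$. Let $\widehat\lambda$ be the empirical distribution of $m$ independent draws from $\lambda$. We use the stability argument of \citet{ssss}.

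If one draw is replaced, strong convexity and the Lipschitz bound show that the two minimizers satisfy $\eta\|f-f'\|^2\le\frac2m\|f-f'\|$. So each benchmark value changes by at most $2/(\eta m)$. By exchangeability,
\[
\EE\sum_k\lambda_k\cR_k(f_{\widehat\lambda})
\le\EE\sum_k\widehat\lambda_k\cR_k(f_{\widehat\lambda})+\frac2{\eta m}
\le\sum_k\lambda_k\cR_k(f_\lambda)+\frac2{\eta m}.
\]
Strong convexity now gives $\EE\|f_{\widehat\lambda}-f_\lambda\|^2\le4/(\eta^2m)$. Hence the Pareto set is covered by at most $K^m$ closed balls of radius $\delta_m=2/(\eta\sqrt m)$, with centers in $\cF$.

\paragraph{A list for each KL ball.}
Fix $P\in\cQ$ and $r>\eps^2/2$. From each ball of the cover, list a model in $\cF$ that minimizes $\cR_P$ on that ball. Let $Q\in B(P,r)$. By monotonicity, some minimizer $f$ of $\cR_Q$ is Pareto optimal \citep[Lemma 1]{wegel}. Let $f'$ be the listed model from a ball containing $f$, and let $\Delta=\ell(f',\cdot)-\ell(f,\cdot)$.

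Then $\EE_P\Delta\le0$, and both $\EE_P\Delta^2$ and $\EE_Q\Delta^2$ are at most $4\delta_m^2$. By Cauchy--Schwarz and $\sum_z(\sqrt{Q(z)}-\sqrt{P(z)})^2\le\KL(Q,P)$,
\[
\cE_Q(f')\le\sum_z\Delta(z)\big(\sqrt{Q(z)}+\sqrt{P(z)}\big)\big(\sqrt{Q(z)}-\sqrt{P(z)}\big)\le4\delta_m\sqrt r .
\]
This is at most $\eps$ for $m=\lceil64r/(\eta\eps)^2\rceil$. Therefore
\[
\frac{\log\Nloc(\eps,r)}r\le\Big(\frac{64}{\eta^2\eps^2}+\frac1r\Big)\log K\le\frac{66\log K}{\eta^2\eps^2}.
\]
Smaller radii do not contribute, by \eqref{eq:pinsker}.

\paragraph{Sample complexity.}
Every model is weakly dominated by a Pareto optimal one \citep[Lemma 1]{wegel}. By monotonicity and the Lipschitz loss, the centers of the cover with $m=\lceil4/(\eta\eps)^2\rceil$ form an $\eps$-dominating set. Here $\sigma(f)$ is the first center that works for all $Q\in\cQ$. This map is measurable because each center works for a closed set of models.

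Thus $L_2=O(\Lambda)$, where $\Lambda=\log\frac{2\log K}{\eta\eps}$. Applying Theorem~\ref{thm:main}(iii) with $b=2$ at accuracy $c\eps/\Lambda$, for a small universal constant $c>0$, gives the stated bound. \qed

\end{document}
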